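\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}
\title{One-shot coding of individual strings with coded side information:
$J$ decoders cost a worst-case factor of $J$ in the helper rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Source coding with a helper is studied for individual strings, with no distribution on the sources. A string $x$ has to be recovered by $J$ decoders, each with its own side information, from a message about $x$ and a helper's message about a string $y$. The number $J$ is fixed, and each terminal may use logarithmically many advice bits. The achievable rates are compared with the Wyner--Ahlswede--K\"orner formula written in terms of Kolmogorov complexity. For all strings the formula is an outer bound, and each of its points becomes achievable once the helper rate is multiplied by $J$. In particular, it is exact for one decoder. The factor $J$ is optimal for every $J$. There are strings for which the formula allows a helper rate $R$, polynomial in their length, and shared random bits achieve $R$, whereas without them $(J-\eps)R$ is not achievable even with advice of length a small constant times $R$.
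\end{abstract}

\section{Introduction}
Classical coding theorems describe many independent repetitions of an experiment. One-shot information theory \cite{rw} dispenses with the repetitions, but it still assumes a distribution that is known when the code is designed. Kolmogorov complexity allows this assumption to be dropped as well. The sources are then arbitrary strings, and each terminal has to compute its output with a short program \cite{shen}.

The rate region for source coding with a helper was found by Wyner \cite{wyner} and by Ahlswede and K\"orner \cite{ak}. It is given by $R_1\ge H(X|U)$ and $R_2\ge I(U;Y)$, where $X\to Y\to U$. Warsi gave a one-shot achievable region in terms of smooth R\'enyi quantities in Ref.~\cite{warsi}; see Refs.~\cite{wkt,warsi2} for further one-shot bounds. If there are several decoders with side information $W_1,\dots,W_J$, the same covering and binning argument achieves
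\begin{equation}\label{formula}
R_1\ge \max_j H(X|U,W_j),\qquad R_2\ge\max_j I(U;Y|W_j)
\end{equation}
for i.i.d.\ sources, where $(X,W_1,\dots,W_J)\to Y\to U$. These proofs draw a random codebook and then use the source distribution to fix a good one.

For individual strings, binning is available through the theorem of Muchnik \cite{muchnik,mrs}, and the Slepian--Wolf theorem holds (see Ref.~\cite{zimand}). Covering is harder. A short list of good codebooks exists by an argument like Newman's \cite{newman}, but there may be no way to compute it. Muchnik and Romashchenko \cite{mr} asked in general whether a random string, independent of the data, can change which auxiliary strings exist. They showed that it cannot for stochastic tuples, that is, for typical elements of simple sets, nor for the extraction of common information. The general conjecture is recorded as open in Ref.~\cite{rz}.

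In this work we determine the worst-case factor by which the helper rate for individual strings exceeds the complexity version of \eqref{formula}. It is exactly $J$. Theorem~\ref{upper} shows that a factor of $J$ always suffices. Theorem~\ref{lower}, our main result, shows that no smaller factor does. On some strings the helper can do essentially no better than to address each decoder separately, although with shared randomness one message serves them all. The loss is of first order in the rate. The rate in these examples is a fixed small power of the length of the strings.

The upper bound combines a sampling argument with the logarithmic method of Bentley and Saxe \cite{bs} and the online primal-dual method \cite{bn}. The lower bound borrows from probabilistically checkable proofs. It uses line tests \cite{rs}, parallel repetition \cite{raz,hol}, and the graph test of Samorodnitsky and Trevisan \cite{st}, analysed as in Ref.~\cite{hw} and applied to Hadamard codes as in Ref.~\cite{khot}. It also uses a change of measure in the style of Tyagi and Watanabe \cite{tw}.

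Section~\ref{not} fixes the notation. Sections~\ref{one} and \ref{tests} contain the lemmas for the upper and the lower bound, respectively. In Section~\ref{main} we formulate the coding problem and prove the two theorems.

\section{Notations}\label{not}
Logarithms are to the base $2$, and $[m]=\{1,\dots,m\}$. We write $|\cdot|$ for the length of a string or the size of a set. The plain Kolmogorov complexity of $a$ given $b$ is $C(a|b)$, and
\[
I(a:b|c):=C(a|c)+C(b|c)-C(a,b|c).
\]
We freely use the chain rule $C(a,b|c)=C(a|c)+C(b|a,c)+O(\log n)$ for strings of complexity $O(n)$. For random variables, $H$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ denote entropy, mutual information and relative entropy. Conditional relative entropies are averaged under the first distribution. We write $y^t=(y_1,\dots,y_t)$, and $y_{<i}$, $y_{>i}$ for its parts. Implied constants may depend on the number $J$ of decoders.

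\section{Replacing the auxiliary string for one decoder}\label{one}

\begin{lemma}(Muchnik \cite{muchnik,mrs})\label{much}
For strings $a,b_1,\dots,b_J$ of length $O(n)$ there is a string $p$ with $|p|\le\max_jC(a|b_j)$, $C(p|a)=O(\log n)$, and $C(a|p,b_j)=O(\log n)$ for every $j$.
\end{lemma}

Let $(A_u)_{u\in U}$ be subsets of a set $\mathcal A$. Given a second family $(S_x)$ of subsets of $\mathcal A$ and numbers $\rho,\sigma>0$, put
\[
Z(\rho,\sigma):=\{u:\ |S_x\cap A_u|\ge\sigma\text{ for at least $\rho$ indices }x\}.
\]
The next lemma gives one sparse subfamily of $(A_u)$ that represents these sets for all families $(S_x)$ at once.

\begin{lemma}\label{sample}
Let $k\ge9$ and $K,\Gamma\ge1$ be integers, and let $|U|,|\mathcal A|\le2^k$. From these numbers and $(A_u)$ one can compute $Q\subseteq U$ with the following properties, where $\kappa=O(\Gamma k^3)$.
\begin{enumerate}
\item[(i)] An element lying in $d\ge K$ of the sets $A_u$ lies in at most $2\kappa d/K$ of those with $u\in Q$.
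\item[(ii)] Let $(S_x)$ be any family of at most $2^k$ sets, with $s=\sum_x|S_x|>0$. If $|Z(\rho,\sigma)|\,\rho\sigma\ge Ks/\Gamma$, then
\[
|Q\cap Z(\rho/4,\sigma/4)|\ge |Z(\rho,\sigma)|/K.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $h=36k$ and $\kappa=80h^2\Gamma k$. If $\kappa\ge K$, take $Q=U$. Assume now that $\kappa<K$.

Consider $i$ pairs $(x,a)\in[2^k]\times\mathcal A$ and two thresholds $h_1,h_2\in[h]$. Say that $x$ votes for $u$ if at least $h_1$ of its pairs have $a\in A_u$. The set of all $u$ with at least $h_2$ votes is called \emph{$i$-simple}. There are at most $2^{4ki}$ such sets.

Include each $u$ in $Q$ independently with probability $\kappa/K$. For an $i$-simple set $Z'$ with $|Z'|\ge iK/(2h^2\Gamma)$, the Chernoff bound gives
\begin{equation}\label{rep}
|Q\cap Z'|\ge\kappa|Z'|/(2K)\ge |Z'|/K
\end{equation}
except with probability $e^{-5ki}$. Property (i) fails with probability at most $2^ke^{-\kappa/3}$. Thus some $Q$ satisfies (i) and all instances of \eqref{rep}, and it can be found by search.

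To prove (ii), keep each element of each $S_x$ with probability $p_1=\min\{1,h/\sigma\}$, and keep each index $x$ with probability $p_2=\min\{1,h/\rho\}$. Let $Z'$ be defined by the pairs that survive both choices, with $h_1=\lceil p_1\sigma/2\rceil$ and $h_2=\lceil p_2\rho/2\rceil$.

A binomial variable with mean at least $h$, or at most $h/4$, falls on the wrong side of $h/2$ with probability at most $e^{-h/12}$. Apply this first to every pair $(x,u)$ and then to every $u$; a stage with $p_1=1$ or $p_2=1$ makes no error. With probability greater than $1/2$,
\[
Z(\rho,\sigma)\subseteq Z'\subseteq Z(\rho/4,\sigma/4).
\]
With probability at least $1/2$, the number $i$ of surviving pairs is at most $2h^2s/(\rho\sigma)\le2h^2\Gamma|Z(\rho,\sigma)|/K$. When both events occur, \eqref{rep} applies to $Z'$ and gives (ii).
\end{IEEEproof}

\begin{lemma}\label{online}
Let a finite set of items be covered by $N$ subsets $E$, with integer capacities $B_E\ge1$. Demands arrive one at a time, each being a set of at most $d$ items. Suppose that some set of items meets all demands and has at most $B_E$ items in each $E$. Then a deterministic algorithm, buying items irrevocably, meets every demand on arrival and buys at most $2dB_E\log(2N)$ items in each $E$.
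\end{lemma}
\begin{IEEEproof}
Let $\psi_E=(1+\frac1{2dB_E})^{n_E}$, where $n_E$ counts the items bought so far in $E$, and let $\Psi=\sum_E\psi_E$. The price of an item is $\sum\psi_E/B_E$, summed over the sets that contain it. When an unmet demand arrives, deposit equal amounts into the accounts of its items until one account reaches the price of its item. Buy that item.

No account ever exceeds the price of its item, and the final prices of the items in the promised solution sum to at most the final value of $\Psi$. Every demand contains such an item, so the deposits total at most $d\Psi$. A purchase increases $\Psi$ by its price divided by $2d$. Hence $\Psi-N\le\Psi/2$ at the end, and $2^{n_E/(2dB_E)}\le\psi_E\le2N$.
\end{IEEEproof}

\begin{lemma}\label{replace}
Let $x,y,w,u$ have length at most $n$, with $I(u:x,w|y)\le\delta$ and $\delta\ge0$. There is a string $q$ of length $O(n)$ such that, up to additive terms $O(\delta+\log n)$,
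\[
C(q|y)\le0,\qquad C(x|q,w)\le C(x|u,w),\qquad C(q,x|w)\le C(x|u,w)+I(u:y|w).
\]
\end{lemma}
\begin{IEEEproof}
In this proof $\lesssim$ and $\gtrsim$ hide factors $2^{O(\delta+\log n)}$, and $x',y',w',u'$ range over strings of length at most $n$. Put $\alpha=C(u|y)$, $\gamma=C(u|w)$ and $b=C(x|u,w)$. Enumerate simultaneously all the sets
\[
N(y')=\{u':C(u'|y')\le\alpha\},\qquad
M(x',w')=\{u':C(u'|w')\le\gamma,\ C(x'|u',w')\le b\}.
\]
The set $N(y)\cap M(x,w)$ contains $u$, and $C(u|x,y,w)\ge\alpha-\delta-O(\log n)$. Its size is therefore $\gtrsim2^\alpha$.

Let $K_1$ be the largest power of two not exceeding $\max\{1,|N(y)\cap M(x,w)|/2\}$. Cut the enumeration of each $N(y')$ into \emph{batches} of $K_1$ elements, ignoring an incomplete last batch. Each $y'$ has $\lesssim1$ batches. So some batch $G_0$ of $y$ has $\gtrsim2^\alpha$ elements in $M(x,w)$.

Number the events ``a batch is completed'' and ``$u'$ enters $M(x',w')$'' consecutively. Choose $k=O(n)$ so that $2^k$ exceeds both the number of events and the number of pairs $(x',w')$. Any two events lie in the left half $T$ and the right half $T'$ of a unique dyadic interval. Each event lies in at most $k$ such intervals. Hence there is a power of two $K$, with $1\le K\le K_1$ and $K\gtrsim2^\alpha$, and a dyadic interval such that $G_0$ is completed in one half and at least $K$ of its elements enter $M(x,w)$ in the other half.

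Put $\Gamma=8(k+1)^2K_1/K\lesssim1$. Let $M^T(x',w')$ be the set of elements that enter $M(x',w')$ during $T$. Summing over all dyadic intervals, for each $w'$ we have
\begin{equation}\label{load}
\sum_T\sum_{x'}|M^T(x',w')|\lesssim2^{\gamma+b}.
\end{equation}

We describe an algorithm, with $O(\log n)$ bits of parameters, that gives labels $(T,u')$ to batches and to pairs $(x',w')$. It will have the following properties.
\begin{enumerate}
\item[(a)] Each batch gets $\lesssim1$ labels.
\item[(b)] For each $w'$, each label is given to $\lesssim2^b$ pairs $(x',w')$.
\item[(c)] For each $w'$, the pairs $(x',w')$ get $\lesssim2^{\gamma+b-\alpha}$ labels in total, counted with multiplicity.
\item[(d)] The batch $G_0$ and the pair $(x,w)$ get a common label.
\end{enumerate}
This label is the required $q$. Indeed, the sets counted in (a)--(c) are enumerable, and $\gamma-\alpha\le I(u:y|w)+O(\log n)$. The algorithm is told which of the following two cases holds, and it processes all dyadic intervals.

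\emph{Case 1: $G_0$ is completed in the right half.} When a left half $T$ ends, apply Lemma~\ref{sample} to the sets $A_{u'}=\{(x',w'):u'\in M^T(x',w')\}$, obtaining $Q_T$. Each pair with $|M^T(x',w')|\ge K$ gets the labels $(T,u')$ with $u'\in Q_T\cap M^T(x',w')$. Property (b) follows from the definition of $M$. Property (c) follows from (i) and \eqref{load}.

When a batch $G$ is completed in $T'$, consider the pairs with $|G\cap M^T(x',w')|\ge K$. Any nonempty set $S$ of such pairs satisfies $\sum_{u'\in G}|S\cap A_{u'}|\ge K|S|$. Thus at least $K/2$ elements $u'$ have $|S\cap A_{u'}|\ge\sigma:=K|S|/(2K_1)$. By (ii), applied to the single set $S$ with $\rho=1$, some $A_{u'}$ with $u'\in Q_T$ contains at least $\sigma/4\gtrsim|S|$ elements of $S$. Choosing greedily, we cover all these pairs by $\lesssim1$ such sets. Give the corresponding labels to $G$. This proves (a) and (d).

\emph{Case 2: $G_0$ is completed in the left half.} When a left half $T$ ends, let $A_{u'}$ be the set of batches completed during $T$ that contain $u'$, and let $Q_T$ be given by Lemma~\ref{sample}. Each such batch $G$ gets the labels $(T,u')$ with $u'\in Q_T\cap G$. By (i) there are at most $d:=2\kappa K_1/K\lesssim1$ of them, which proves (a).

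Fix $w'$. Call $(x',G)$ a \emph{demand} of $T$ as soon as $|G\cap M^{T'}(x',w')|\ge K$, where $G$ was completed during $T$. It is met by giving $(x',w')$ one of the labels that $G$ received from $T$. We first show that, in hindsight, all demands can be met subject to (b) and (c).

Let $F$ be a nonempty set of demands of $T$. Put $S_{x'}=\{G:(x',G)\in F\}$ and $V=\sum_{x'}|M^{T'}(x',w')|$. Then
\[
\sum_{x'}\ \sum_{u'\in M^{T'}(x',w')}|S_{x'}\cap A_{u'}|\ge K|F|.
\]
This sum has $V$ terms, so the terms below $K|F|/(2V)$ contribute at most $K|F|/2$. Group the other terms dyadically by their size. Then group the elements $u'$ dyadically by their number of terms in the best group. This gives $\sigma\ge K|F|/(4V)$ and $\rho\le2^{b+1}$ with
\[
|Z(\rho,\sigma)|\,\rho\sigma\ge \frac{K|F|}{8(k+1)^2}.
\]
For each $u'\in Q_T\cap Z(\rho/4,\sigma/4)$, give the label $(T,u')$ to $\lceil\rho/4\rceil$ pairs $(x',w')$ with $|S_{x'}\cap A_{u'}|\ge\sigma/4$. Each assignment meets at least $\sigma/4$ demands in $F$, and each demand is met at most $d$ times. So there are at most $4d|F|/\sigma\lesssim V/K$ assignments. By (ii), they meet at least $|Z(\rho,\sigma)|\rho\sigma/(16Kd)\gtrsim|F|$ demands.

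After $\lesssim1$ repetitions on the remaining demands, all demands of $T$ are met. By \eqref{load}, doing this for every $T$ respects (b) and (c), with bounds computable from the parameters. Lemma~\ref{online}, with assignments as items and these bounds as capacities, now meets the demands as they appear, at the cost of a further factor $\lesssim1$. This proves (b)--(d).
\end{IEEEproof}

\section{A test for a family of sets and its direct product}\label{tests}
The lower bound needs a task in which a helper holding $e\in[m]$ can serve a decoder cheaply by naming a set $S\ni e$ from a prescribed family $\cF$, and in essentially no other way. Throughout this section, $g\ge16$ is a perfect square,
\[
L:=2^{g^{7/2}},\qquad \zeta:=g^{-14},
\]
and $m$ is sufficiently large in terms of $g$ and $J$. The exponent in $m^{O(1)}$ is an absolute constant.

\begin{lemma}(Raz \cite{raz}, in the form of Holenstein \cite{hol})\label{pr}
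If a two-player one-round game has value at most $1-\eps$ and at most $N$ pairs of answers, then its $\tau$-fold parallel repetition has value at most $(1-\eps^3/6000)^{\tau/\log N}$.
\end{lemma}

\begin{definition}(Cards and tables)
A \emph{card} consists of an element $e\in[m]$ and, for each $a\in[g^4]$, a string $\xi_a$ and a bit $b_a$. A \emph{table} is a function $\lambda(a,\xi)\in\{0,1\}$. It \emph{fits} the card if $\lambda(a,\xi_a)=b_a$ for all $a$.
\end{definition}

\begin{lemma}\label{test}
From any nonempty family $\cF$ of subsets of $[m]$ one can compute tables $\lambda_S$ for $S\in\cF$, and rational distributions $\mu_e$ on cards of length $m^{O(1)}$ with first entry $e$, such that the following hold.
\begin{enumerate}
\item[(i)] For each $a$, the distribution of $\xi_a$ under $\mu_e$ does not depend on $e$.
\item[(ii)] If $e\in S\in\cF$, then under $\mu_e$ the vector $(b_a\oplus\lambda_S(a,\xi_a))_a$ always lies in a fixed binary linear space of dimension at most $2g^3$.
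\item[(iii)] Let $\nu$ be a measure on $[m]$ of mass at most $1$, with $\nu(S)\le2/L$ for all $S\in\cF$. Then every table $\lambda$ satisfies
\[
\sum_e\nu(e)\,\mu_e\{\lambda\text{ fits}\}\le2^{3g^2}/L.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call $B\subseteq[m]$ \emph{forbidden} if it is contained in no member of $\cF$. Let $\bK$ be a field of characteristic two with $m+3\le|\bK|\le2m+6$. Let $\Theta(z_1,\dots,z_m)$ be the multilinear polynomial whose value at the indicator vector $1_B$ is $1$ if $B$ is forbidden and $0$ otherwise. For $S\in\cF$, it vanishes identically when the variables outside $S$ are set to zero. Hence there are multilinear polynomials $\Delta^S_e$ with
\begin{equation}\label{cert}
\Theta=\sum_ez_e\Delta_e^S,\qquad \Delta_e^S=0\ \text{ for }e\in S.
\end{equation}

{\bf The line game:} Choose $z',z''\in\bK^m$ and $\theta\in\bK$ uniformly, and let $\ell(X)=z'+Xz''$. The line player receives $\ell$. He must answer with polynomials $P_1,\dots,P_m$ of degree at most $m$ satisfying $\sum_e\ell(X)_eP_e(X)=\Theta(\ell(X))$. The point player receives $(\theta,\ell(\theta))$ and answers with $\beta\in\bK^m$. The players \emph{agree} if $P_e(\theta)=\beta_e$ for all $e$. For a forbidden set $B$, they win the game $\mathcal G_B$ if they agree and $\beta_e=0$ for all $e\in B$.

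We claim that $\mathcal G_B$ has value at most $1-1/(2|\bK|^2)$. Fix deterministic strategies, choose $z',z'',\theta_0$ uniformly, and consider the point questions
\[
(\theta_0+\theta_1+\theta_2,\ \ 1_B+\theta_1z'+\theta_2z''),\qquad\theta_1,\theta_2\in\bK\setminus\{0\}.
\]
Each row and each column of this grid lies on a line, parametrized by the first entry. A grid point together with its row, or with its column, is distributed as a pair of questions of the game.

Suppose that the players win on all these $2(|\bK|-1)^2$ pairs. Then each $\beta_e$ has degree at most $m$ along rows and columns, so it is a polynomial in $(\theta_1,\theta_2)$ with individual degrees at most $m$. It is zero for $e\in B$. The identity
\[
\sum_e(1_B+\theta_1z'+\theta_2z'')_e\,\beta_e(\theta_1,\theta_2)=\Theta(1_B+\theta_1z'+\theta_2z'')
\]
holds on the grid, and its individual degrees are at most $m+1<|\bK|-1$. It therefore holds at $(0,0)$, where it reads $0=1$. So the players lose on at least one pair, and the claim follows.

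By Lemma~\ref{pr}, for some $\tau=m^{O(1)}$ the $\tau$-fold repetition of each $\mathcal G_B$ has value at most $4^{-m}$. From now on $\ell$ and $z$ denote the two questions of the repeated game. View the set $V=(\bK^m)^\tau$ of point answers as a binary vector space. Let $V_e$ be the subspace supported on the $e$-th coordinates of the $\tau$ copies, and let $Z(\beta)=\{e:\beta\perp V_e\}$. A union bound over $B$ shows that all strategies, including randomized ones, satisfy
\begin{equation}\label{game}
\Pr\{\text{the players agree and $Z(\beta)$ is forbidden}\}\le2^{-m}.
\end{equation}

The permitted answers to $\ell$ form an affine space over $\bF_2$, nonempty by \eqref{cert}. Identify it with a binary vector space $W_\ell$. Agreement then means $\beta=\pi(\alpha)$ for an affine map $\pi=\pi_{\ell,z}:W_\ell\to V$. Let $\pi^*$ be the transpose of its linear part.

{\bf The cards:} To sample from $\mu_e$, choose $z$ and perform $g^2$ rounds, independently given $z$. In each round, choose line questions $\ell_1,\dots,\ell_g$ independently given $z$, with maps $\pi_1,\dots,\pi_g$. For $i,k\in[g]$, choose uniform and independent $f_k\in W_{\ell_k}$, $d_i\in V$, $h_{ik}\in V_e$ and bits $s_i,s'_k$. The round contributes the $g^2$ entries
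\[
\xi_{ik}=\big(\ell_k,\ f_k+\pi_k^*(d_i+h_{ik})\big),\qquad
b_{ik}=s_i+s'_k+\langle d_i+h_{ik},\pi_k(0)\rangle.
\]
Property (i) holds because $f_k$ is uniform.

For $S\in\cF$, the polynomials in \eqref{cert} give answers $\alpha(\ell)$ and $\beta(z)$ that always agree, with $S\subseteq Z(\beta(z))$. Define $\lambda_S(a,(\ell,f))=\langle f,\alpha(\ell)\rangle$. If $e\in S$, its value on $\xi_{ik}$ differs from $b_{ik}$ by
\[
\big(s_i+\langle d_i,\beta(z)\rangle\big)+\big(s_k'+\langle f_k,\alpha(\ell_k)\rangle\big).
\]
This is a function of $i$ plus a function of $k$. Such arrays form a space of dimension at most $2g$ in each round, which proves (ii).

{\bf Soundness:} Fix a table $\lambda$. Let $\hat\lambda_{a,\ell}$ be the Fourier transform of $f\mapsto(-1)^{\lambda(a,(\ell,f))}$, and put
\[
p_a(\beta|z)=\bE_{\ell|z}\sum_{\alpha:\,\pi(\alpha)=\beta}\hat\lambda_{a,\ell}(\alpha)^2.
\]
By Parseval's identity this is a distribution on $\beta$. Let the players answer according to $\hat\lambda_{a,\ell}^2$ and $p_a(\cdot|z)$. Then \eqref{game} gives $\bE_z\sum p_a(\beta|z)^2\le2^{-m}$, where the sum is over all $\beta$ with $Z(\beta)$ forbidden.

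Let $\mathcal L(z)$ be the set of $\beta$ with $p_a(\beta|z)\ge4^{-g^2}$ for some $a$. It has at most $g^44^{g^2}$ elements. Except with probability $g^416^{g^2}2^{-m}\le1/L$ over $z$, none of them has a forbidden $Z(\beta)$. In that case the set $E(z)=\bigcup_{\beta\in\mathcal L(z)}Z(\beta)$ has $\nu$-measure at most $2g^44^{g^2}/L$.

Fix $z$ and $e\notin E(z)$. The probability that $\lambda$ fits one round is the average, over all subsets of its $g^2$ entries, of the expectation of $\prod(-1)^{\lambda(a,\xi_a)+b_a}$ over the subset. Take a nonempty subset and an entry $a=(i,k)$ in it. Fix all random choices except $\ell_k,f_k,d_i,h_{ik}$. The product of the other factors has the form $F_{\ell_k}(f_k)G(d_i)$, where $F$ and $G$ take values $\pm1$. Up to a sign, the expectation is
\[
\bE_{\ell|z}\sum_{\alpha:\,e\in Z(\pi(\alpha))}\hat\lambda_{a,\ell}(\alpha)\,\hat F_\ell(\alpha)\,\hat G(\pi(\alpha)),
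\]
where the restriction on $\alpha$ comes from averaging over $h_{ik}$. By the Cauchy--Schwarz inequality and Parseval's identity, its square is at most
\[
\sum_{\beta:\,e\in Z(\beta)}p_a(\beta|z)\,\hat G(\beta)^2\le4^{-g^2}.
\]
Thus $\lambda$ fits one round with probability at most $2^{1-g^2}$, and all rounds with probability at most $2^{g^2-g^4}\le1/L$. The sum in (iii) is therefore at most $(2g^44^{g^2}+2)/L\le2^{3g^2}/L$.
\end{IEEEproof}

\begin{definition}(Serving a sequence of cards)\label{serve}
Let $y^t$ be a sequence of cards, and let $s_i=(a_i,c_i)\in\cS:=[g^5]\times\{0,1\}$ for $i\in[t]$. If $a_i\le g^4$, define the \emph{view} $v_i=(s_i,\xi_{a_i})$ and the \emph{hidden bit} $o_i=b_{a_i}$, taking these entries from $y_i$. Otherwise put $v_i=s_i$ and $o_i=0$. A partial function $\phi$ \emph{succeeds} if $\phi(v^t)=c^t\oplus o^t$. It \emph{serves} $y^t$ if it succeeds for at least a fraction $2^{-\zeta t}$ of all $s^t$.
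\end{definition}

\begin{definition}(Light marginals)
The \emph{light marginals} of a distribution $\nu$ on $[m]^t$ are obtained from the conditional distributions $\nu(e_i=\cdot\,|e_{<i})$, for all $i$ and all prefixes of positive probability, by replacing every value above $m^{-1/2}$ with zero.
\end{definition}

\begin{lemma}\label{product}
Let $\nu\le L^{Jt}m^{-t}$ be a distribution on $[m]^t$ whose light marginals all give measure at most $2/L$ to every $S\in\cF$. Draw $e^t$ from $\nu$, and then draw the cards $y_i\sim\mu_{e_i}$ independently. Every $\phi$ serves $y^t$ with probability at most $L^{-(1-3/g)t}$.
\end{lemma}
\begin{IEEEproof}
Write this probability as $2^{-At}$. We may assume $A\le\log L$. Let $\bar\nu$ be the distribution of $y^t$, and let $\bar\nu_i$ be that of $y_i$ given $y_{<i}$. Define $P$ by drawing $y^t$ from $\bar\nu$ conditioned on being served, and then drawing $s^t$ uniformly among the sequences on which $\phi$ succeeds. All entropies below refer to $P$. Put
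\[
U_i=(y_{<i},v_{>i}),\qquad \Delta_i=\log|\cS|-H(s_i|U_i,y_i).
\]

{\bf Extracting a table:} Let $\Phi_i=i\log|\cS|-H(s_{\le i}|y_{\le i},v_{>i})$, so that $\Phi_0=0$ and $\Phi_t\le\zeta t$. Since $v_i$ contains $s_i$ and is a function of $(y_i,s_i)$, the chain rule gives
\[
\Phi_i-\Phi_{i-1}=\Delta_i+I(s_{<i};y_i|U_i,v_i).
\]
The bit $o_i$ is a function of $(y_i,v_i)$. As $\phi$ succeeds, it is also a function of $v^t$, and hence of $(s_{<i},U_i,v_i)$. So the mutual information above is at least $H(o_i|U_i,v_i)$, and
\begin{equation}\label{markov}
\sum_i\big[\Delta_i+H(o_i|U_i,v_i)\big]\le\zeta t.
\end{equation}

Let $i$ be uniform on $[t]$. By \eqref{markov}, the best predictor of $o_i$ from $(i,U_i,v_i)$ errs with probability at most $\zeta$. By Pinsker's inequality, replacing $s_i$ with an independent uniform element changes the law of $(i,U_i,y_i,s_i)$ by at most $\sqrt\zeta$ in total variation. After this replacement, the error probability is at most $2\sqrt\zeta$. Let $\lambda_{i,U_i}(a,\xi)$ be the prediction on the view $((a,0),\xi)$. It follows that
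\begin{equation}\label{fit}
P\{\lambda_{i,U_i}\text{ does not fit }y_i\}\le2|\cS|\sqrt\zeta=4g^{-2},\qquad
P\{a_i\le g^4\}\le g^{-1}+g^{-7}.
\end{equation}

Call $e_i$ \emph{heavy} if $\nu(e_i|e_{<i})>m^{-1/2}$. For each prefix, the heavy elements have uniform measure at most $m^{-1/2}$. The relative entropy of $P_{e^t}$ from the uniform distribution is at most $(J+1)t\log L$. The chain rule and data processing therefore give
\[
\tfrac12P\{e_i\text{ is heavy}\}\log m-1\le(J+1)\log L.
\]
For large $m$, this probability is at most $g^{-2}$. Let $\mathcal E$ be the event that $a_i>g^4$, that $e_i$ is not heavy, and that $\lambda_{i,U_i}$ fits $y_i$. With \eqref{fit}, we obtain $P(\mathcal E)\ge1-2/g$.

{\bf Bounding the probability:} Consider the reference distribution in which $y_i\sim\bar\nu_i$ and $s_i$ is independent and uniform. By Lemma~\ref{test}(i), the law $\chi$ of $v_i$ under it does not depend on $y_{<i}$. Let $\bar\nu_i(\cdot|v_i)$ be the corresponding law of $y_i$ given $v_i$. Put
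\[
E_i=D\big(P_{y_{\le i}v_{>i}}\,\big\|\,\bar\nu_{y_{\le i}}\times\chi^{t-i}\big).
\]
Then $E_0\ge0$ and $E_t=At$. Two applications of the chain rule give
\begin{align*}
E_i-E_{i-1}+\Delta_i
&=D(P_{y_i|U_i}\|\bar\nu_i)+\Delta_i-D(P_{v_i|U_i}\|\chi)\\
&=D\big(P_{y_i|U_iv_i}\,\big\|\,\bar\nu_i(\cdot|v_i)\big).
\end{align*}
If $a_i>g^4$, then $\bar\nu_i(\cdot|v_i)=\bar\nu_i$. So, by Lemma~\ref{test}(iii), the event $\mathcal E$ has reference probability at most $2^{3g^2}/L$ for every value of $(i,U_i,v_i)$. Averaging over $i$, and using \eqref{markov} and data processing, we get
\[
A+\zeta\ge(1-2/g)(\log L-3g^2)-1.
\]
Since $(\log L)/g\ge4g^2$, this gives $A\ge(1-3/g)\log L$.
\end{IEEEproof}

\section{Source coding with coded side information available at $J$ decoders}\label{main}
An \emph{instance of size $n$} is a tuple $(x,y,w_1,\dots,w_J)$ of strings of length at most $n$. The source encoder sees $x$, and the helper sees $y$. Each sends one message, which all decoders receive. Decoder $j$ also sees $w_j$ and has to output $x$. Running times are not restricted.

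\begin{definition}(Achievable rate pair)
A pair $(R_1,R_2)$ is \emph{$\delta$-achievable} if there are strings $p,q$ with $|p|\le R_1$ and $|q|\le R_2$ such that
\[
C(p|x)\le\delta,\qquad C(q|y)\le\delta,\qquad C(x|p,q,w_j)\le\delta\quad\text{for all }j.
\]
It is \emph{$\delta$-achievable with the shared string $r$} if this holds with $r$ added to every condition.
\end{definition}

\begin{definition}(Admissible rate pair)
A pair $(R_1,R_2)$ is \emph{$\delta$-admissible} if there is a string $u$ of length at most $n$ such that
\[
I(u:x,w_1,\dots,w_J|y)\le\delta,\qquad
\max_jC(x|u,w_j)\le R_1+\delta,\qquad
\max_jI(u:y|w_j)\le R_2+\delta.
\]
\end{definition}

\begin{theorem}\label{upper}
Fix $J\ge1$. For every instance of size $n$, every $\delta\ge0$ and all $R_1,R_2\in[0,n]$, the following hold.
\begin{enumerate}
\item[(a)] If $(R_1,R_2)$ is $\delta$-achievable, then it is $O(\delta+\log n)$-admissible.
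\item[(b)] If $(R_1,R_2)$ is $\delta$-admissible, then $(R_1,JR_2)$ is $O(\delta+\log n)$-achievable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a), take $u=q$. For (b), we omit terms $O(\delta+\log n)$. Let $q_j$ be given by Lemma~\ref{replace} for $(x,y,w_j,u)$. Apply Lemma~\ref{much} to $q_j$ with the condition $w_j$, and cut the result to at most $R_2$ bits, obtaining $q_j'$. Then $C(q_j'|y)\le0$, and
\begin{align*}
C(x|q_j',w_j)&\le\max\{0,\,C(q_j|w_j)-R_2\}+C(x|q_j,w_j)\\
&=\max\{C(x|q_j,w_j),\ C(q_j,x|w_j)-R_2\}\le R_1.
\end{align*}
The helper sends the concatenation $q$ of $q_1',\dots,q_J'$. The source encoder applies Lemma~\ref{much} to $x$ with the $J$ conditions $(q,w_j)$, and cuts the result to at most $R_1$ bits. The removed bits become advice for the decoders.
\end{IEEEproof}

{\bf Remark:} If a pair is achievable with a shared string $r$ of length $O(n)$ that has $O(\log n)$ mutual information with the instance, then $u=(q,r)$ shows that it is admissible, with $O(n)$ in place of $n$. So such a string saves at most a factor of $J$ in the helper rate.

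\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every $J\ge2$ and $\eps\in(0,1)$ there is $\eta>0$ such that, for all sufficiently large $n$, there are an instance of size $n$ and a number $R\in[n^c,n]$ for which:
\begin{enumerate}
\item[(a)] The pair $(0,R)$ is $O(\log n)$-admissible. It is also $O(\log n)$-achievable with the shared string $r$, for a fraction $1-o(1)$ of all strings $r$ of some length at most $n$.
\item[(b)] The pair $(\eta R,(J-\eps)R)$ is not $\eta R$-achievable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose a perfect square $g\ge16$ with $J(1-4/g)/(1+2J/\sqrt g)\ge J-\eps$. We use $L$ and $\zeta$ from Section~\ref{tests}, and let $m\to\infty$ with $g$ fixed. Put
\[
t=\lfloor m^{1/4}\rfloor,\qquad R=t(\log L+2Jg^3),\qquad
R'=(1-4/g)Jt\log L,\qquad\delta=\Big\lfloor\frac{\zeta t}{2J+4}\Big\rfloor.
\]
Then $R'\ge(J-\eps)R$, and $\delta\ge\eta R$ for a suitable constant $\eta>0$. The shared string will be a function $r:[m]\to[L]$, written with $m\log L$ bits. We call the preimages of its $L$ possible values its \emph{cells}.

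{\bf Construction of the families:} For $j=1,\dots,J$ in turn we define a set $\cR_j$ of functions $r$, and a string $\omega_j$ from which $\cR_j$ can be computed. Let $\cF_j$ be the family of all cells of members of $\cR_j$. The \emph{cards of level $j$} are those given by Lemma~\ref{test} for $\cF_j$. The aim is that no set in $\cF_j$ is correlated with anything that a short message can achieve at the earlier decoders.

A \emph{description} is a triple $d=(q,p,\pi)$ with $|q|\le R'$ and $|p|,|\pi|\le\delta$. Once $\omega_j$ is defined, let $\phi_{j,d}(v^t)$ be the output, if any, of the program $\pi$ on the condition $(p,q,(\omega_j,v^t))$. Put
\[
\Psi_{j,d}(e^t)=\Pr\{\phi_{j,d}\text{ serves }y^t\},
\]
where the $y_i\sim\mu_{e_i}$ are independent cards of level $j$.

To define $\cR_j$, consider all products $G=\prod_{j'<j}\Psi_{j',d_{j'}}$ whose mean over $[m]^t$ is at least $L^{-Jt}$. For $j=1$ there is only $G=1$. Normalize each $G$ to a distribution $\nu$, so that $\nu\le L^{Jt}m^{-t}$. Let $\cR_j$ consist of the functions $r$ all of whose cells have measure at most $2/L$ under every light marginal of every such $\nu$.

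There are $2^{O(t\log m)}$ of these marginals. For each of them, the squares of its values sum to at most $m^{-1/2}$. By Hoeffding's inequality, a given cell of a uniformly random $r$ violates the bound with probability at most $\exp(-2\sqrt m/L^2)$. Since $t\log m=o(\sqrt m)$, the set $\cR_j$ contains a fraction $1-o(1)$ of all functions.

Let $\omega_1$ encode $(m,g,J)$. For $j>1$, let $\omega_j$ consist of $\omega_{j-1}$ and the number of pairs $(d,v^t)$ on which $\phi_{j-1,d}(v^t)$ halts. Here $v^t$ ranges over all possible sequences of views of level $j-1$. This number has $m^{O(1)}$ bits. Given it, one can wait for all halting computations, find the functions $\Psi_{j-1,d}$, and hence compute $\cR_j$.

For all descriptions $d_1,\dots,d_J$ and uniform $e^t$, we have
\begin{equation}\label{small}
\bE\prod_{j=1}^J\Psi_{j,d_j}(e^t)\le L^{-(1-3/g)Jt}.
\end{equation}
This is immediate if some partial product has mean below $L^{-Jt}$. Otherwise Lemma~\ref{product} applies at each level $j$, with $\nu$ proportional to the product of the earlier factors. It shows that the $j$-th factor multiplies the mean by at most $L^{-(1-3/g)t}$.

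{\bf Random instance generation:} Choose $e^t\in[m]^t$ and $x\in\{0,1\}^t$ uniformly and independently. For each level $j$ and position $i$, independently draw a card of level $j$ with first entry $e_i$, and a uniform $a_{j,i}\in[g^5]$. Let $o_{j,i}$ be the resulting hidden bit. Put $c_{j,i}=x_i\oplus o_{j,i}$, and let $v_{j,i}$ be the resulting view. Define
\[
y=(\omega_J,\ \text{all $Jt$ cards}),\qquad w_j=(\omega_j,\ (v_{j,1},\dots,v_{j,t})).
\]
For each fixed $j$, the pairs $(a_{j,i},c_{j,i})$ are uniform and independent given $y$. Also, $\phi_{j,d}$ outputs $x$ exactly when it succeeds in the sense of Definition~\ref{serve}.

All strings in this proof have length $m^{O(1)}$. Taking $m$ to be a sufficiently small fixed power of $n$ makes their lengths at most $n$ and gives $n^c\le R\le n$.

{\bf Encoding:} Let $r\in\bigcap_j\cR_j$. The cell $S_i=r^{-1}(r(e_i))$ contains $e_i$ and belongs to every $\cF_j$. For each $i$, the helper sends $r(e_i)$ once. For each $i$ and $j$, it also sends the vector of Lemma~\ref{test}(ii) for $S_i$ and the $i$-th card of level $j$, using $2g^3$ bits. This message $q$ has length $R$.

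{\bf Decoding:} Decoder $j$ computes $\cF_j$ from $\omega_j$, and $S_i$ from $r$ and $q$. If $a_{j,i}\le g^4$, it evaluates $\lambda_{S_i}$ on its view and adds the corresponding entry of the transmitted vector. This gives $o_{j,i}$. Otherwise $o_{j,i}=0$. In both cases it obtains $x_i=c_{j,i}\oplus o_{j,i}$.

This code works for every outcome of the random instance. More than half of all $r$ lie in $\bigcap_j\cR_j$, so one of them has complexity at least $|r|-1$ given the instance. For this $r$, the string $u=(q,r)$ shows that $(0,R)$ is $O(\log n)$-admissible. This proves (a).

{\bf Analysis without shared randomness:} Call $y$ \emph{exceptional} if there are $q,p,\pi_1,\dots,\pi_J$ of the permitted lengths such that, for every $j$, the function $\phi_{j,(q,p,\pi_j)}$ serves the cards of level $j$. The levels are independent given $e^t$. Hence, by \eqref{small},
\[
\Pr\{y\text{ is exceptional}\}\le2^{R'+1+(J+1)(\delta+1)}L^{-(1-3/g)Jt}
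=2^{1+(J+1)(\delta+1)}L^{-Jt/g}=o(1).
\]

Fix a $y$ that is not exceptional. There are fewer than $2^{(J+2)(\delta+1)}$ choices of $q,p,\pi_1,\dots,\pi_J$ with $C(q|y)\le\delta$. For each choice, some decoder outputs $x$ with conditional probability less than $2^{-\zeta t}$. So the conditional probability that $(\delta,R')$ is $\delta$-achievable is at most
\[
2^{(J+2)(\delta+1)-\zeta t}=o(1).
\]
Thus $(\delta,R')$ is not $\delta$-achievable for some instance. This proves (b).
\end{IEEEproof}

For i.i.d.\ sources, the Ahlswede--K\"orner lemma replaces an auxiliary variable by a function of the sources with asymptotically the same conditional entropies \cite{mmrv}. Given strings $\bar a$ and $u$, the empty string is always such a replacement with error $I(u:\bar a)+O(\log n)$. For four strings, nothing better is possible in general, up to a constant factor.

\begin{corollary}
There is a constant $c'>0$ such that, for all large $n$, there are strings $\bar a=(a_1,\dots,a_4)$ and $u$ of length at most $n$, and a number $R\ge n^{c}$, with $I(u:\bar a)\le R+O(\log n)$ and
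\[
\max\Big\{C(v|\bar a),\ \max_{T\subseteq[4]}\big|C(a_T|v)-C(a_T|u)\big|\Big\}\ge c'R
\]
for every string $v$. Here $a_T=(a_i)_{i\in T}$.
\end{corollary}
\begin{IEEEproof}
Take $\bar a=(x,y,w_1,w_2)$ and $u=(q,r)$ from Theorem~\ref{lower}, with $J=2$ and $\eps=1/2$. Suppose that the maximum is $\Delta\le R$. Up to $O(\log n)$, the chain rule gives
\[
C(v)\le I(v:\bar a)+\Delta\le R+2\Delta,\qquad
C(v|y)\le I(v:\bar a|y)+\Delta\le3\Delta,\qquad
C(x|v,w_j)\le2\Delta.
\]
Let the helper send the first shortest program found for $v$. Then $(0,R+2\Delta+O(\log n))$ is $(3\Delta+O(\log n))$-achievable. This contradicts Theorem~\ref{lower}(b) if $\Delta/R$ is below a sufficiently small constant.
\end{IEEEproof}

\section{Conclusion}
For individual strings and one decoder, the Wyner--Ahlswede--K\"orner formula gives the rate region with logarithmic precision, whatever the decoder's side information. With $J$ decoders, the helper rate exceeds the formula by a factor of exactly $J$ in the worst case, and shared randomness can remove this whole loss. Our hard instances use side information at the decoders, and their rates are polynomially smaller than their lengths. We do not know whether the same loss occurs at rates linear in the length.

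\end{document}
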